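# How Short Can the Panel Be? Counterfactuals under Selection on Unobservables and Past Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic Control methods for many treated units are designed for short panels in which treatment is correlated with unobservables. In such data, treatment often responds to past outcomes as well. We show that its effect can still be identified. Untreated outcomes follow an interactive fixed effects model with $F$ factors, iid shocks and post-treatment factors of full rank. The probability of treatment is an unknown function of the loadings and of $k$ unknown continuous summaries of the outcome history. Treatment effects are unrestricted. Under either overlap or a non-normality condition, and with factors in general position, the average effect on the treated is identified throughout this model if and only if there are at least $F+2k$ pre-treatment periods. We construct a consistent estimator that never estimates the selection rule. In smooth two-way fixed effects models with enough post-treatment periods, its rate is arbitrarily close to $N^{-1/2}$. No synthetic control with non-negative weights chosen from pre-treatment data is consistent throughout the model.

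## 1 Introduction

A worker who enters a programme after several bad years may have low ability, or she may have been unlucky. Her counterfactual depends on which, because ability persists and luck does not. A long earnings history would settle the question. Can we settle it on average if we observe many such workers for only a few years?

This is the setting of Moev (2025), whose Correlated Synthetic Controls (CSC) estimator adapts the Synthetic Control (SC) method to many treated units and short panels. The case made there for SC has two parts. SC should handle selection on unobservables better than Difference-in-Differences (DiD), and it should remain useful when we do not know whether a factor model or an autoregression describes the data. The formal analysis, however, makes treatment independent of all transitory shocks. If treatment responds to both permanent unobservables and past outcomes, it is not clear that a short panel determines the Average Treatment Effect on the Treated (ATT) at all.

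We answer this question for a nonparametric class of selection rules. Treatment may depend in any way on the unobserved loadings and on $k$ continuous summaries of past outcomes. The researcher knows neither the summaries nor how they interact with the loadings. The case $k=1$ already contains both textbook designs, selection on fixed effects and selection on lagged outcomes, along with rules that combine them.

We make three contributions. Firstly, we find the exact length of panel that is needed. With $F$ factors in general position and $T_0$ pre-treatment periods, the counterfactual distribution is identified throughout the model if and only if
$$T_0\ \ge\ F+2k .$$
Each factor costs one period and each unknown summary costs two. We use no instrument, link function, separability of the selection rule or restriction on treatment effects. The main maintained assumptions are iid shocks and post-treatment factors of rank $F$.

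Secondly, we turn the argument into the Minimum Rank (MR) estimator and bound its estimation error.

Thirdly, we show that changing the SC objective function cannot achieve the same. Every estimator that applies non-negative weights chosen from pre-treatment data, including CSC and DiD, is inconsistent under at least one of the two textbook designs.

Section 2 gives an example. Section 3 reviews the literature and constructs the estimator. Section 4 states the results, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Motivating Example

Consider a training programme, as in Ashenfelter and Card (1985). Earnings without training are
$$y_{it}(0)=\delta_t+\mu_i+\epsilon_{it},$$
where $\mu_i$ is ability and the shocks are iid with density $h$. A caseworker computes a score $b(y_i^{pre})$ from the earnings history. It could be last year's earnings, the worst year, or a proprietary index. Worker $i$ enrols if the score falls below a personal threshold, which may be related to her ability and to her gain from training. We observe neither the score nor the threshold.

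DiD attributes the whole pre-treatment gap to ability, so it mistakes recovery from bad luck for a treatment effect. Matching on past earnings ignores that enrolment is informative about ability even among workers with identical histories.

Suppose now that we understate the post-treatment time effects by $c$. Every donor then appears more able by $c$, so her past shocks appear lower by $c$. To fit the data, our selection rule must differ from the true one by a function of $\mu$ times
$$\prod_{t\le T_0}\frac{h(y_t-\delta_t-\mu)}{h(y_t-\delta_t-\mu-c)} .$$

With normal shocks, this factor depends on the history only through $\sum_t y_t$, and a score can absorb it. With logistic or Student shocks, the factors for three different abilities locally determine three years of earnings. The true score and our mistaken score carry only two numbers between them, so they cannot absorb it. Three pre-treatment years therefore expose the error. We shall see that two do not.

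## 3 Estimator Construction

### 3.1 Related work

The SC method of Abadie, Diamond and Hainmueller (2010) was extended to many treated units by Abadie and L'Hour (2021), Ben-Michael, Feller and Rothstein (2022) and Moev (2025). For fixed $T$, Imbens, Kallus and Mao (2021) and Callaway and Karami (2023) identify the ATT in factor models when treatment is unrelated to the shocks. From the former we take the idea of using the donors' post-treatment outcomes as measurements of their loadings.

The choice between fixed effects and lagged outcomes is discussed by Angrist and Pischke (2009) and Ding and Li (2019). Ghanem, Sant'Anna and Wüthrich (2022) show how restrictive parallel trends becomes under selection on shocks. Arkhangelsky and Hirshberg (2023) and Zhang (2026) allow both kinds of selection, but recover the heterogeneity from a long history. In short panels, feedback combined with heterogeneous effects can destroy identification (Chamberlain, 2022; Bonhomme, 2025). Marx, Tamer and Tang (2024) restore it by restricting the heterogeneity of effects.

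The closest work is Ishimaru (2026). There, treatment may depend on the unobservables and on the shock in one known reference period, and the other periods serve as clean measurements. Sasaki (2015) uses a related Markov restriction for attrition. Their outcome models are more flexible than ours. In our model, however, every pre-treatment period may affect treatment in an unknown way, so no period is known to be clean.

Several of our tools are classical. We recover the distribution of the shocks as in Kotlarski (1967) and Li and Vuong (1998). The dimension count adapts the argument behind the Darmois–Koopman–Pitman theorem on sufficient statistics (Dynkin, 1951; Barndorff-Nielsen and Pedersen, 1968). The role of non-normality recalls Reiersøl (1950), and the threshold has the form of Singleton's (1964) bound for error-correcting codes.

### 3.2 Set-up

We observe an iid sample of $N$ individuals for $T$ periods, where $T$ is fixed. The $n_1$ individuals with $D_i=1$ are treated from period $T_0+1$ onwards, and the others are donors. We observe $y_{it}=y_{it}(1)$ if $D_i=1$ and $t>T_0$, and $y_{it}=y_{it}(0)$ otherwise. The model is
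$$y_{it}(0)=\delta_t+\lambda_t\mu_i+\epsilon_{it},\tag{1}$$
$$P(D_i=0\mid \mu_i,\epsilon_{i1},\dots,\epsilon_{iT})=s\big(\mu_i,b(y_i^{pre})\big).\tag{2}$$
Here $\lambda_t$ is a fixed $1\times F$ vector of factors and $\mu_i$ is a vector of loadings with mean zero. The function $b:\mathbb R^{T_0}\to\mathbb R^k$ summarises the history $y_i^{pre}=(y_{i1},\dots,y_{iT_0})'$. All of these objects, and $s$, are unknown. With discrete covariates, as in CSC, the analysis applies within each covariate cell.

We stack the factors in $\Lambda_{pre}$ and $\Lambda_{post}$ and write $\mathcal C$ for the column space of $\Lambda_{pre}$. The shocks have density $h$ and characteristic function $\phi$. We put $\ell=\log h$ and $H(e)=\prod_{t\le T_0}h(e_t)$.

With $p=P(D_i=1)$, the ATT in period $t>T_0$ is
$$\tau_t=E[y_{it}(1)-y_{it}(0)\mid D_i=1]=\frac{E[y_{it}]-\delta_t}{p}.\tag{3}$$
So the task is to learn $\delta_{post}$ from a selected sample of donors.

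### 3.3 A rank restriction

Suppose that we keep $F$ post-treatment periods for which $\Lambda_{post}$ is invertible. We can then label individuals by their post-treatment signal $u_i=\delta_{post}+\Lambda_{post}\mu_i$, which has density $g$. An individual with label $u$ has pre-treatment signal
$$m_0(u)=\delta_{pre}+\Lambda_{pre}\Lambda_{post}^{-1}(u-\delta_{post})=\delta_{pre}+A_0\bar u,\qquad \bar u=(1,u')',$$
where the second equality defines $A_0$. Indexing $s$ by $u$, the density of $(u_i,y_i^{pre})$ on the event $D_i=0$ is
$$q(u,y)=g(u)\,H(y-m_0(u))\,s(u,b(y)).\tag{4}$$

After division by the correct $H(y-m_0(u))$, this depends on $y$ only through $b(y)$. Its gradients in $y$ then span at most $k$ dimensions as $u$ varies.

To use this without dividing, take a bounded density $K$ on $\mathbb R^F$ whose characteristic function has no zeros. For a candidate $m$, define
$$V_m(v,y)=\int K(v-u)\big\{H(y-m(u))\nabla_yq(u,y)-q(u,y)\nabla H(y-m(u))\big\}\,du.\tag{5}$$
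Its distance from rank $k$ is
$$\rho(V)=\Big(\int\min_P\int|(I-P)V(v,y)|^2\,dv\,dy\Big)^{1/2},$$
where $P$ ranges over orthogonal projections of rank $k$. The minimum is the sum of the $T_0-k$ smallest eigenvalues of $\int VV'\,dv$. The MR estimator minimises an estimate of $\rho(V_m)$. Neither $b$ nor $s$ has to be estimated.

### 3.4 Estimation

We take $F$ and $k$ as given.

**General version.** Let $T=T_0+F$, let $a=1/(4T)$, and let $K$ be standard normal.

1. Using all individuals, compute the mean $\hat\delta_{pre}$ of $y_i^{pre}$ and the projection $\hat\Pi$ on its first $F$ principal components. Let $\hat c$ be the first column of $I-\hat\Pi$, scaled to have first entry one.
2. Let $\hat\psi(\omega)$ and $\hat\chi(\omega)$ be the sample means of $e^{\mathrm i\omega y_{i1}}$ and $\hat c'(y_i^{pre}-\hat\delta_{pre})e^{\mathrm i\omega y_{i1}}$. Let $\hat R$ be the largest $R\le N^a$ such that $|\hat\psi|\ge N^{-a}$ on $[-R,R]$. Put $\hat\phi(\omega)=\exp(\mathrm i\int_0^\omega\hat\chi/\hat\psi)$.
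3. Let $\hat\Psi(\omega)=N^{-1}\sum_i(1-D_i)e^{\mathrm i\omega'y_i}$ for $\omega\in\mathbb R^T$. Obtain $\hat h$ by Fourier inversion of $\hat\phi$ over $[-\hat R,\hat R]$. Obtain $\hat q$ by inversion of $\hat\Psi(\omega)/\prod_{t>T_0}\hat\phi(\omega_t)$ over $[-\hat R,\hat R]^T$.
4. Let $\hat V_A$ be (5) evaluated at $\hat h$, $\hat q$ and $m(u)=\hat\delta_{pre}+\hat\Pi A\bar u$. Let $\hat A$ minimise $\rho(\hat V_A)$ over a compact set containing $A_0$.
5. Write $\hat\Pi\hat A=(\hat a_0,\hat A_1)$, where $\hat a_0$ is the first column. Set $\hat\delta_{post}=-(\hat A_1'\hat A_1)^{-1}\hat A_1'\hat a_0$ and use the sample version of (3).

**Fixed effects version.** If $F=1$, $\lambda_t=1$ and $T=2T_0+1$, no deconvolution is needed. Take $u_i=\delta_T+\mu_i$ and $m_\vartheta(u)=\delta_{pre}+(u-\vartheta)\iota$, where $\iota$ is a vector of ones. Let $f(y,z,v)$ be the density, on the event $D_i=0$, of the first $T_0$ outcomes, the next $T_0$ outcomes and the last outcome. We show in Appendix A.6 that, for $K=h$,
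$$V_{m_\vartheta}(v,y)=(\nabla_yf-\nabla_zf)(y,\ y+\gamma+\vartheta\iota,\ v),\qquad \gamma_t=E[y_{i,T_0+t}-y_{iT}\mid D_i=0]-E[y_{it}].\tag{6}$$
We estimate $\gamma$ by sample means, and $f$ by inverting $\hat\Psi$ over a cube $[-R,R]^T$. Then $\hat\delta_T$ minimises the resulting $\rho$ over a compact interval containing $\delta_T$. For other $t>T_0$, the donors' mean of $y_{it}-y_{iT}$ estimates $\delta_t-\delta_T$.

## 4 Theoretical properties

### 4.1 Data Generating Process

We impose three assumptions on the data generating process (DGP).

**Assumption 1 (Outcomes).** Equation (1) holds and:

(i) $\mu_i$ has a density on $\mathbb R^F$, mean zero and finite variance.

(ii) The $\epsilon_{it}$ are iid, independent of $\mu_i$, and have mean zero and finite variance. Their density $h$ is positive, bounded and continuous, and it is continuously differentiable outside a finite set.

(iii) The characteristic function $\psi$ of $y_{i1}$ has no real zeros.

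(iv) $\Lambda_{post}$ has rank $F$.

(v) The treated outcomes $y_{it}(1)$ are integrable and otherwise unrestricted.

**Assumption 2 (Selection).** Equation (2) holds with $k\ge1$ and $b$ continuous. The function $s$ is measurable, takes values in $(0,1]$ and is continuous in its second argument. Also, $p>0$.

A constant $b$ gives selection on unobservables alone. Taking $b$ to be the propensity score gives unconfoundedness given past outcomes, with any continuous propensity score below one. Assumption 2 also accommodates correlated random coefficient rules $D_i=\mathbb 1\{\alpha_i+\beta_i'b(y_i^{pre})>0\}$, where $(\alpha_i,\beta_i,\mu_i)$ is independent of the shocks.

**Assumption 3 (Non-normality or Overlap).** At least one of the following holds.

(a) If $a_1,\dots,a_r$ are distinct and $e\mapsto\sum_jc_j\ell(e-a_j)$ is affine, then every $c_j$ is zero.

(b) For every $\mu$, $\inf_y s(\mu,b(y))>0$.

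Part (b) allows normal shocks. Part (a) excludes them, but it covers the usual models of earnings shocks, including the Laplace, logistic and Student distributions.

**Lemma 1 (Admissible Shocks).** *Assumption 3(a) holds if either (i) $\ell(e)=o(e^2)$ as $|e|\to\infty$, or (ii) $h$ is a finite mixture of normal densities and is not itself normal.*

*Proof.* See Appendix A.1.

### 4.2 Identification

The relevant length of the panel is the smallest number of pre-treatment periods in which two distinct types differ:
$$d=\min_{c\in\mathbb R^F\setminus\{0\}}\#\{t\le T_0:\lambda_tc\ne0\}.$$
We can always choose $c$ orthogonal to $F-1$ rows, so $d\le\max(T_0-F+1,0)$. Equality holds when the factors are *in general position*, meaning that any $F$ rows of $\Lambda_{pre}$ are linearly independent.

**Theorem 1 (Identification).** *Consider two DGPs, possibly with different $F$ and $k$. Suppose that:*

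*(i) each satisfies Assumptions 1–3;*

*(ii) each satisfies $d\ge 2k+1$;*

*(iii) they generate the same distribution of the observed data.*

*Then they generate the same distribution of $(D_i,y_{i1}(0),\dots,y_{iT}(0))$. In particular, the ATT, the quantile effects on the treated, and the conditional effects $E[y_{it}(1)-y_{it}(0)\mid D_i=1,y_i^{pre}]$ are identified.*

*Proof.* See Appendix A.3.

Before treatment we observe everyone, so the pre-treatment model is identified free of selection. The donors then reveal (4). What remains is to match post-treatment labels to pre-treatment types. A wrong match would require two selection rules to encode $2k+1$ coordinates continuously in $2k$ numbers, which is impossible.

### 4.3 Sharpness

Neither the bound on $d$ nor Assumption 3 can be dropped.

**Theorem 2 (Failure of Identification).** *Fix $\delta_{pre}$, the factors, and distributions of loadings and shocks that satisfy Assumption 1. Suppose that one of the following holds:*

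*(a) $d\le2k$, the density of $\mu_i$ is positive, and $\ell$ is Lipschitz;*

*(b) the loadings and shocks are normal, and $T_0$ is arbitrary.*

*Then there are two DGPs with these components that satisfy Assumption 2, generate the same distribution of the observed data, and have different ATTs. In case (a), both satisfy both parts of Assumption 3. In case (b), both selection rules are logits with a common scalar linear summary.*

*Proof.* See Appendix A.4.

Together with the formula for $d$, the two theorems give the threshold.

**Corollary (Length of the Panel).** *Fix $F$, $k$ and $T_0$. The ATT is identified throughout the class of DGPs that satisfy Assumptions 1–3 and have factors in general position if and only if $T_0\ge F+2k$.*

Taking $k=T_0$ in Theorem 2(a) also shows that some restriction on feedback is necessary. If treatment can use the whole history freely, no fixed number of periods suffices.

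### 4.4 Estimation Error of MR

We write $W^\alpha$ for the Sobolev space of functions with square-integrable weak derivatives up to order $\alpha$.

**Assumption 4 (Smoothness).**

(i) The observed outcomes have finite fourth moments.

(ii) $h\in W^2$, and $h'$ and $h''$ are continuous and bounded.

(iii) $b$ and $s(u,\cdot)$ are continuously differentiable.

(iv) $q\in W^2$, and $|u|(q+|\nabla_yq|)$ is square integrable.

Let $R_N$ be the largest $R\le N^{a}$ such that $|\psi|\ge2N^{-a}$ on $[-R,R]$. Assumption 1(iii) implies that $R_N\to\infty$.

**Theorem 3 (MR Estimation Error).** *Suppose that Assumptions 1, 2, 3(a) and 4 hold and that $d\ge2k+1$.*

*(a) The general version is consistent, with $\hat\tau_t-\tau_t=O_p(R_N^{-1/2})$. This rate is polynomial in $N$ if $|\psi(\omega)|\ge c(1+|\omega|)^{-\beta}$ for some $c,\beta>0$.*

*(b) In the fixed effects version, suppose that $f\in W^\alpha$ for an integer $\alpha\ge T_0+2$, and take $R=N^{1/(2\alpha+T)}$. Then*
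$$\hat\tau_t-\tau_t=O_p\big(N^{-(\alpha-T_0-1)/(2\alpha+T)}\big).$$

*Proof.* See Appendices A.5 and A.6.

The key step is that $\rho(V_m)$ grows at least linearly as $m$ moves away from the truth. The ATT is therefore estimated at least as accurately as $V_m$.

The bound in (a) is crude. Part (b) shows that identification need not be fragile. Suppose, for example, that the shocks are logistic and that each derivative of $y\mapsto s(u,b(y))$ is bounded uniformly in $(u,y)$. Then $f\in W^\alpha$ for every $\alpha$, so any rate $N^{-1/2+\eta}$ with $\eta>0$ is attainable.

### 4.5 Estimation Error of SC and DiD

CSC, the penalised and pooled SC estimators, and DiD all have the form
$$\hat\tau_T=\frac1{n_1}\sum_{i:D_i=1}\Big(y_{iT}-\eta_i-\sum_{j:D_j=0}w_{ij}y_{jT}\Big),\qquad w_{ij}\ge0,\tag{7}$$
where the intercepts $\eta_i$ and the weights are functions of $(D_l,y_l^{pre})_{l\le N}$.

**Proposition 1 (Non-negative Weights).** *Suppose that Assumption 1 holds, that $\lambda_T\neq0$, and that treatment has no effect. Put $\xi_i=\lambda_T\mu_i$ and let $\pi:\mathbb R\to(0,1)$ be strictly increasing. Consider two designs:*

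*(U) the probability of treatment is $\pi(\xi_i)$;*

*(L) the probability of treatment is $E[\pi(\xi_i)\mid y_i^{pre}]$.*

*No estimator of the form (7) is consistent under both.*

*Proof.* See Appendix A.7.

Both designs satisfy Assumption 2 with $k=1$. They produce the same pre-treatment data, and hence the same weights, but they require different corrections.

### 4.6 Discussion

The proof of Theorem 1 yields three extensions.

Firstly, suppose that $b$ is known. The two DGPs then share it, so Step 3 of the proof needs only $d\ge k+1$. In general position this means $T_0\ge F+k$. Not knowing the summaries doubles their cost, just as an unlocated error in a code costs twice as much as an erasure.

Secondly, linearity after treatment is not used. The signal $\delta_{post}+\Lambda_{post}\mu$ can be replaced by any unknown injective, integrable Borel function of $\mu$. This allows nonlinear structural breaks at the treatment date.

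Thirdly, in longer panels the shocks can have different densities $h_t$, each satisfying the conditions on $h$ in Assumptions 1(ii) and 3(a). Suppose that $F$ is known and that deleting any row of $\Lambda_{pre}$, or of $\Lambda_{post}$, leaves two disjoint submatrices of rank $F$. By Anderson and Rubin (1956, Theorem 5.1), this makes the split of the corresponding covariance matrix into rank $F$ and diagonal parts unique. Apply this to $y_i^{pre}$ in the population and to $y_i^{post}$ among donors. Formula (8) below then identifies each $h_t$, provided that the marginal characteristic functions of these outcomes have no zeros. The remaining steps are unchanged.

## 5 Conclusion

With many individuals, a researcher does not have to choose between selection on unobservables and selection on past outcomes. If treatment uses $k$ unknown summaries of the history, $F+2k$ pre-treatment periods identify the counterfactual distribution, and fewer periods do not in general.

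Several limitations remain. Persistence in untreated outcomes must be captured by the factors. We require post-treatment factors of rank $F$ and do not know whether this is necessary. The estimator needs Assumption 3(a), so it does not cover normal shocks. Lastly, we have not derived optimal rates or a limiting distribution, and we have not studied finite-sample performance.

## Appendix A: Proofs of main results

### A.1 Proof of Lemma 1

Suppose that $\sum_jc_j\ell(e-a_j)$ is affine, where the $a_j$ are distinct and all $c_j\ne0$.

*Case (i).* The function $\ell$ is a tempered distribution. The entire function $Q(\omega)=\sum_jc_je^{\mathrm i\omega a_j}$ is not identically zero, so it has no zeros in $(-\eta,\eta)\setminus\{0\}$ for some $\eta>0$. The product of $Q$ and the Fourier transform of $\ell$ is supported at $0$. Hence that transform vanishes on $(-\eta,\eta)\setminus\{0\}$.

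Let $w$ be a Schwartz probability density whose Fourier transform is supported in $(-\eta,\eta)$. One is obtained by squaring and normalising a real Schwartz function whose transform is supported in $(-\eta/2,\eta/2)$. The transform of $w*\ell$ is supported at $0$, so $w*\ell$ is a polynomial. It is $o(e^2)$ and therefore affine.

Jensen's inequality gives $\exp(w*\ell)\le w*h$, which is integrable. The exponential of an affine function is not integrable on $\mathbb R$, a contradiction.

*Case (ii).* Here $h$ extends to an entire function of order at most two. If it had no complex zero, Hadamard's factorisation theorem would make it the exponential of a quadratic, and hence normal. So some horizontal line contains a zero.

Far to the right on that line, one mixture component dominates the others in modulus. It is the one with the largest variance, with ties broken by the largest mean. The line therefore has a rightmost zero $z_*$.

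The meromorphic function $\sum_jc_j(h'/h)(z-a_j)$ is constant on $\mathbb R$, and thus everywhere. Let $a_1$ be the largest $a_j$. At $z=z_*+a_1$ the first term has a pole and the others do not, a contradiction. ∎

### A.2 A full-rank lemma

**Lemma 2.** *Suppose that Assumptions 1(ii) and 3(a) hold. For each $t=1,\dots,r$, let $a_{t1},\dots,a_{tr}$ be distinct numbers.*

*(i) Suppose that, for each $t$, none of them equals any of $\tilde a_{t1},\dots,\tilde a_{tr}$. Then there is a point $(y_1,\dots,y_r)$ near which the matrix $[\ell'(y_t-a_{tj})-\ell'(y_t-\tilde a_{tj})]_{t,j}$ is defined, continuous and non-singular.*

*(ii) If $\ell$ is twice continuously differentiable and all $d_{tj}\neq0$, then $[d_{tj}\ell''(y_t-a_{tj})]_{t,j}$ is non-singular at some point.*

*Proof.* Fix $t$ and let $y_t$ vary outside the finite set where continuous differentiability may fail. Suppose that a vector $c$ is orthogonal to every resulting value of row $t$.

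In (i), the continuous function $\sum_jc_j[\ell(\cdot-a_{tj})-\ell(\cdot-\tilde a_{tj})]$ is then constant. The translate by $a_{tj}$ appears in it exactly once, so $c=0$ by Assumption 3(a). In (ii), $\sum_jc_jd_{tj}\ell(\cdot-a_{tj})$ is affine, and again $c=0$.

The possible values of each row therefore span $\mathbb R^r$. Choose $y_1,\dots,y_r$ in turn so that each row lies outside the span of the previous ones. ∎

### A.3 Proof of Theorem 1

Objects of the second DGP carry a tilde. We proceed in four steps.

**Step 1: the pre-treatment model is common.** We have $\delta_{pre}=E[y_i^{pre}]$. Since $d\ge2$, the matrix $\Lambda_{pre}$ has rank $F$ and $\mathcal C$ does not contain the first coordinate vector. In particular, $F<T_0$. Now
$$\operatorname{Var}(y_i^{pre})=\Lambda_{pre}\operatorname{Var}(\mu_i)\Lambda_{pre}'+\operatorname{Var}(\epsilon_{it})I,$$
and $\operatorname{Var}(\mu_i)$ is non-singular. The eigenspace of the smallest eigenvalue is thus $\mathcal C^\perp$. So $\mathcal C$, $F$ and $d$ are common to the two DGPs. After padding the shorter summary with zeros, we can assume that $k$ is common too.

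Choose $c\in\mathcal C^\perp$ with $c_1=1$, and let $\chi(\omega)=E[c'(y_i^{pre}-\delta_{pre})e^{\mathrm i\omega y_{i1}}]$. Note that $c'(y_i^{pre}-\delta_{pre})=\sum_tc_t\epsilon_{it}$ and that $|\phi|\ge|\psi|>0$. Independence gives $\chi=-\mathrm i\,\psi\,\phi'/\phi$, so
$$\phi(\omega)=\exp\Big(\mathrm i\int_0^\omega\frac{\chi}{\psi}\Big).\tag{8}$$
Thus $h$ is common. Dividing characteristic functions shows that the distribution of $M_i=\delta_{pre}+\Lambda_{pre}\mu_i$ is also common.

**Step 2: the donors' latent distribution is common.** Let $G$ be the distribution of $u_i=\delta_{post}+\Lambda_{post}\mu_i$. Both factor matrices have rank $F$. Hence $u_i$ determines $\mu_i$, and there are measurable maps $m$ and $n$ with $M_i=m(u_i)$ and $u_i=n(M_i)$.

By (2), the post-treatment shocks are independent of $(D_i,u_i,y_i^{pre})$. Divide $E[(1-D_i)e^{\mathrm i\omega'y_i}]$ by $\prod_{t>T_0}\phi(\omega_t)$. This shows that the distribution of $(u_i,y_i^{pre})$ on the event $D_i=0$ is common:
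$$H(y-m(u))\,s(u,b(y))\,G(du)\,dy=H(y-\tilde m(u))\,\tilde s(u,\tilde b(y))\,\tilde G(du)\,dy .$$
Both integrands are positive, so $G$ and $\tilde G$ are equivalent. By Fubini's theorem and continuity in $y$, for $G$-almost every $u$ and for *all* $y$,
$$\sum_{t\le T_0}\big[\ell(y_t-m_t(u))-\ell(y_t-\tilde m_t(u))\big]=\log\frac{d\tilde G}{dG}(u)+\log\frac{\tilde s(u,\tilde b(y))}{s(u,b(y))}.\tag{9}$$

**Step 3: $m=\tilde m$ almost surely.** Suppose not, and put $r=2k+1$. Both maps take values in $\delta_{pre}+\mathcal C$. Whenever they differ, they therefore differ in at least $d\ge r$ coordinates. There are finitely many subsets of periods. So there are a set $S$ of $r$ periods and a set $E$ with $G(E)>0$ such that, on $E$, equation (9) holds and $m_t(u)\neq\tilde m_t(u)$ for all $t\in S$.

We first show that Assumption 3(a) must hold. If it failed for the common $h$, both DGPs would satisfy 3(b), and the right side of (9) would be bounded in $y$. Vary a single coordinate $t\in S$. It follows that $\ell(e)-\ell(e-c)$ is bounded for some $c\ne0$. As $\ell$ is continuous, this gives $|\ell(e)|\le C(1+|e|)$. Lemma 1(i) then yields 3(a), a contradiction.

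For $t\in S$, some vector in $\mathcal C$ has a non-zero entry $t$. Thus $\lambda_t\ne0$, and $m_t(u_i)$ has no atoms. Draw $u^1,\dots,u^r$ independently from $G(\cdot\mid E)$. With probability one, for each $t\in S$, the numbers $m_t(u^j)$ are distinct and differ from every $\tilde m_t(u^l)$. Fix such points.

Fix also the coordinates of $y$ outside $S$, and let $L_j(y_S)$ be the left side of (9) at $u=u^j$. By Lemma 2(i) and the inverse function theorem, $L=(L_1,\dots,L_r)$ is injective on an open ball in $\mathbb R^{2k+1}$.

By (9), $L$ is a function of $(b(y),\tilde b(y))$. So $y_S\mapsto(b(y),\tilde b(y))$ is a continuous injection of that ball into $\mathbb R^{2k}$. This contradicts Brouwer's invariance of domain.

**Step 4: conclusion.** For $G$-almost every $u$,
$$n(m(u))=u=\tilde n(\tilde m(u))=\tilde n(m(u)).$$
Thus $n=\tilde n$ almost surely under the common distribution of $M_i$. The joint distribution of $(M_i,u_i)$ is therefore common. Since $h$ is common, so is the distribution of the whole untreated path.

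The distribution of that path on the event $D_i=0$ is observed. Subtracting it gives the distribution on the event $D_i=1$. ∎

### A.4 Proof of Theorem 2

Let $g_\mu$ be the density of $\mu_i$, and let $f_0(\mu,y)$ be the joint density of $(\mu_i,y_i^{pre})$. For a vector $c\neq0$, set $\tilde\delta_{post}=\delta_{post}-\Lambda_{post}c$. Set $y_{it}(1)=0$ in both DGPs. It suffices to find selection rules with
$$f_0(\mu,y)\,s(\mu,b(y))=f_0(\mu+c,y)\,\tilde s(\mu+c,\tilde b(y)).\tag{10}$$

To see this, note that type $\mu$ in the first DGP has the same post-treatment signal as type $\mu+c$ in the second. By (10), the donors' data have the same distribution. The population distribution of $y_i^{pre}$ is common, so the treated individuals' data also have the same distribution. Yet (3) gives $\tilde\tau-\tau=\Lambda_{post}c/p\ne0$.

*Case (a).* Choose $c$ such that $\{t\le T_0:\lambda_tc\ne0\}$ is the disjoint union of sets $S_1$ and $S_2$, each of size at most $k$. Let $b(y)=y_{S_1}$ and $\tilde b(y)=y_{S_2}$, padded with zeros. With $e_t=y_t-\delta_t-\lambda_t\mu$, define
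$$s(\mu,b(y))=\kappa\min\Big\{1,\frac{g_\mu(\mu+c)}{g_\mu(\mu)}\Big\}\prod_{t\in S_1}\frac{h(e_t-\lambda_tc)}{h(e_t)},$$
$$\tilde s(\mu+c,\tilde b(y))=\kappa\min\Big\{1,\frac{g_\mu(\mu)}{g_\mu(\mu+c)}\Big\}\prod_{t\in S_2}\frac{h(e_t)}{h(e_t-\lambda_tc)} .$$
Since $\ell$ is Lipschitz, both products are bounded above and away from zero. For small $\kappa>0$, both rules take values in $(0,1/2]$ and satisfy Assumptions 2 and 3(b). Lemma 1(i) gives 3(a). Both sides of (10) equal
$$\kappa\min\{g_\mu(\mu),g_\mu(\mu+c)\}\prod_{t\in S_1}h(e_t-\lambda_tc)\prod_{t\le T_0,\ t\notin S_1}h(e_t).$$

*Case (b).* Given $y_i^{pre}=y$, the loadings are normal with an affine mean $\nu(y)$ and a constant non-singular variance $\Sigma$. For any $c\ne0$, put
$$x(\mu,y)=c'\Sigma^{-1}(\mu-\nu(y)),\qquad x_0=\tfrac12c'\Sigma^{-1}c .$$
Then $f_0(\mu+c,y)=f_0(\mu,y)e^{-x(\mu,y)-x_0}$ and $x(\mu+c,y)=x(\mu,y)+2x_0$. So (10) holds for
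$$s=\frac1{1+e^{x+x_0}},\qquad \tilde s=\frac1{1+e^{-x+x_0}} .$$
Both rules depend on $y$ only through $c'\Sigma^{-1}\nu(y)$. ∎

### A.5 A stability lemma

**Lemma 3.** *Under the assumptions of Theorem 3, $\rho(V_{m_0})=0$. Moreover, for every $C<\infty$ there is $\kappa>0$ such that*
$$\rho(V_{m_0+B\bar u})\ge\kappa|B|$$
*for all $T_0\times(F+1)$ matrices $B$ with columns in $\mathcal C$ and $|B|\le C$.*

*Proof.* Write $H_m=H(y-m(u))$ and $H_0=H_{m_0}$, and let $Db$ be the Jacobian of $b$. By (4), the expression in braces in (5) equals
$$gH_0H_m\,Db(y)'\nabla_bs+J_m,\qquad J_m=gs\,(H_m\nabla H_0-H_0\nabla H_m).$$
For every $u$, the first term lies in the row space of $Db(y)$, which has dimension at most $k$. Since $J_{m_0}=0$, we obtain $\rho(V_{m_0})=0$.

Suppose that the lower bound fails. Then there are $m_l=m_0+B_l\bar u$ with $0<|B_l|\le C$ and $\rho(V_{m_l})/|B_l|\to0$. Along a subsequence, $|B_l|\to\beta\ge0$ and $B_l/|B_l|\to B_*$. The matrix $B_*$ is non-zero and has columns in $\mathcal C$. Put $\Delta(u)=B_*\bar u$.

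The functions $H$ and $\nabla H$ are bounded and Lipschitz. Hence $|J_{m_l}|/|B_l|$ is bounded by a constant times the integrable function $g(u)|\bar u|$. For each $y$, $J_{m_l}/|B_l|$ therefore converges pointwise and in $L^1(du)$ to
$$J_*=gsH_0H_{m_0+\beta\Delta}\,Z,$$
where
$$Z_t(u,y)=\begin{cases}\beta^{-1}\big[\ell'(y_t-m_{0t}(u))-\ell'(y_t-m_{0t}(u)-\beta\Delta_t(u))\big],&\beta>0,\\[2pt] \Delta_t(u)\,\ell''(y_t-m_{0t}(u)),&\beta=0.\end{cases}$$

Along a further subsequence, the inner minimum in $\rho(V_{m_l})^2/|B_l|^2$ tends to zero for almost every $y$. Fix such a $y$, and enlarge the range of each minimising projection by the row space of $Db(y)$. This gives projections $P_l$ of rank at most $2k$ with
$$\|(I-P_l)\,K*J_{m_l}(\cdot,y)\|_{L^2}\,/\,|B_l|\to0 .$$
Let $P$ be a limit point of the $P_l$. As $K$ is bounded, the normalised convolutions converge pointwise. Fatou's lemma gives $K*(I-P)J_*=0$. The characteristic function of $K$ has no zeros, so $(I-P)J_*=0$ almost everywhere. Thus $Z(u,y)$ lies in a subspace of dimension at most $2k$ for almost every $u$ with $g(u)>0$.

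Put $r=2k+1$ and draw $u^1,\dots,u^r$ independently from $g$. By Fubini's theorem and continuity in $y$, almost surely the matrix $[Z_t(u^j,y)]_{t,j}$ has rank below $r$ for all $y$.

On the other hand, $B_*$ has at least $d\ge r$ non-zero rows. Choose $r$ of them. For each chosen $t$, $\Delta_t$ is a non-zero affine function, and $m_{0t}$ is non-constant because $\lambda_t\ne0$. Almost surely, then, all $\Delta_t(u^j)$ are non-zero and the $m_{0t}(u^j)$ are distinct. If $\beta>0$, they also differ from every $m_{0t}(u^l)+\beta\Delta_t(u^l)$. Lemma 2 supplies a $y$ at which the rank is $r$, a contradiction. ∎

### A.6 Proof of Theorem 3

The triangle inequality gives $|\rho(V)-\rho(W)|\le\|V-W\|_{L^2}$. Let $e_N$ be the largest $L^2$ distance, over the parameter set, between the estimated $V$ and its population counterpart. Let $\hat m$ be the population map indexed by the minimiser. Comparing the sample criterion at the minimiser and at the truth gives
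$$\rho(V_{\hat m})\le\rho(V_{m_0})+2e_N=2e_N.\tag{11}$$
By Lemma 3, it remains to bound $e_N$.

**Part (a).** Since $T_0\ge F+2$, we have $T\ge4$ and $F+1\le T/2$. Let $\Pi$ be the projection on $\mathcal C$, and let $c$ be the population version of $\hat c$. Fourth moments and the eigenvalue gap in Step 1 of Appendix A.3 make $\hat\delta_{pre}$, $\hat\Pi$ and $\hat c$ root-$N$ consistent.

*The shocks.* Let $X_i$ equal $1$ or a coordinate of $y_i^{pre}$. The centred sample mean of $X_ie^{\mathrm i\omega y_{i1}}$ and its derivative in $\omega$ have standard deviation $O(N^{-1/2})$, uniformly in $\omega$. Integrating the derivative gives
$$\sup_{|\omega|\le N^a}\big(|\hat\psi-\psi|+|\hat\chi-\chi|\big)=O_p(N^{a-1/2}).$$
So, with probability tending to one, $\hat R\ge R_N$ and $|\phi|\ge|\psi|\ge N^{-a}/2$ on $[-\hat R,\hat R]$. As $\chi$ is bounded, $\hat\chi/\hat\psi-\chi/\psi=O_p(N^{3a-1/2})$ uniformly on that interval. By (8),
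$$\sup_{|\omega|\le\hat R}|\hat\phi/\phi-1|=O_p(N^{4a-1/2})=O_p(N^{-1/4}).\tag{12}$$
Since $h\in W^2$, the Cauchy–Schwarz inequality gives $\int_{|\omega|>R}(1+|\omega|)|\phi|=O(R^{-1/2})$. Therefore
$$\|\hat h-h\|_\infty+\|\hat h'-h'\|_\infty=O_p(R_N^{-1/2}).$$

*The donors.* Let $\Psi=E\hat\Psi$. The Fourier transform of $q$ is $\Psi(\omega)/\prod_{t>T_0}\phi(\omega_t)$. The $L^2$ norm of $\hat\Psi-\Psi$ on $[-N^a,N^a]^T$ is $O_p(N^{aT/2-1/2})$. Division by the $F$ factors $\hat\phi$ multiplies this by $O_p(N^{aF})$, and one derivative multiplies it by $O(N^a)$. Using (12) and Plancherel's theorem,
$$\|\hat q-q\|_{W^1}=O_p\big(N^{a(1+F+T/2)-1/2}\big)+O_p(N^{-1/4})\|q\|_{W^1}+O_p(R_N^{-1})\|q\|_{W^2}=O_p(R_N^{-1}).$$

*The criterion.* Let $m_A=\delta_{pre}+\Pi A\bar u$. Uniformly in $A$, the estimated map differs from $m_A$ by $O_p(N^{-1/2})|\bar u|$. Convolution with $K$ does not increase $L^2$ norms.

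In $\hat V_A$, replace in turn $\hat q$ by $q$, $\hat h$ by $h$, and the estimated map by $m_A$. The first two replacements cost $O_p(R_N^{-1/2})$ in $L^2$. The third costs $O_p(N^{-1/2})$, by Assumption 4(iv) and because $H$ and $\nabla H$ are Lipschitz. Hence $e_N=O_p(R_N^{-1/2})$.

By (11) and Lemma 3, $\Pi\hat A-A_0=O_p(R_N^{-1/2})$. The same holds for $\hat\Pi\hat A-A_0$. The last $F$ columns of $A_0$ have rank $F$, so the map in step 5 of the algorithm is smooth near $A_0$, and it sends $A_0$ to $\delta_{post}$. The sample means in (3) are root-$N$ consistent, which proves the bound.

If $|\psi(\omega)|\ge c(1+|\omega|)^{-\beta}$, then $R_N$ is eventually at least a constant times $N^{a/\max(\beta,1)}$.

**Part (b).** The post-treatment shocks are independent of $(D_i,u_i,y_i^{pre})$. Hence $\gamma_t=\delta_{T_0+t}-\delta_T-\delta_t$ and
$$f(y,z,v)=\int q(u,y)\,H(z-\gamma-\delta_{pre}-u\iota)\,h(v-u)\,du .$$
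Differentiating and setting $z=y+\gamma+\vartheta\iota$ gives (6).

The restriction to this subspace is justified by the Sobolev trace inequality. Because $T_0$ exceeds half the codimension of the subspace, every $X\in W^{T_0}$ satisfies
$$\sup_{\zeta\in\mathbb R^{T_0}}\Big(\int|X(y,y+\zeta,v)|^2\,dy\,dv\Big)^{1/2}\le C\|X\|_{W^{T_0}} .$$
The trace of $\nabla f$ and the differentiated integral are both continuous in $\zeta$ as elements of $L^2$. They agree for almost every $\zeta$, and hence for all $\zeta$.

The same inequality gives
$$e_N\le C\|\hat f-f\|_{W^{T_0+1}}+C|\hat\gamma-\gamma|\,\|f\|_{W^{T_0+2}} .$$
The second term is $O_p(N^{-1/2})$. Since $E|\hat\Psi-\Psi|^2\le1/N$, Plancherel's theorem yields
$$E\|\hat f-f\|_{W^{T_0+1}}^2\le C\Big(\frac{R^{2(T_0+1)+T}}N+R^{-2(\alpha-T_0-1)}\Big).$$
With $R=N^{1/(2\alpha+T)}$, we obtain $e_N=O_p(N^{-(\alpha-T_0-1)/(2\alpha+T)})$. Now (11) and Lemma 3, with $K=h$, give $\hat\delta_T-\delta_T=O_p(e_N)$. The remaining ingredients of $\hat\tau_t$ are root-$N$ consistent sample means. ∎

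### A.7 Proof of Proposition 1

The distribution of $(D_i,y_i^{pre})$ is the same in both designs. Let $Q_y$ be the distribution of $\xi_i$ given $y_i^{pre}=y$.

Under (L), $Q_y$ is also the conditional distribution of $\xi_i$ given treatment status. Under (U), that distribution is proportional to $\pi\,dQ_y$ for treated individuals and to $(1-\pi)\,dQ_y$ for donors. Since $\pi$ is increasing, the former is stochastically larger than $Q_y$ and the latter is stochastically smaller.

Construct both samples on one probability space, with the same $(D_i,y_i^{pre},\epsilon_{iT})$. Generate $\xi_i^U$ and $\xi_i^L$ by applying their conditional quantile functions to a common uniform variable. Then $\xi_i^U\ge\xi_i^L$ for treated individuals and $\xi_j^U\le\xi_j^L$ for donors.

The intercepts and weights in (7) coincide in the two samples, and the weights are non-negative. Hence, almost surely,
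$$\hat\tau_T^U-\hat\tau_T^L\ \ge\ \frac1{n_1}\sum_{i:D_i=1}(\xi_i^U-\xi_i^L)\ \longrightarrow\ \frac{E\big[\operatorname{Cov}(\xi_i,\pi(\xi_i)\mid y_i^{pre})\big]}{p}.$$
Because $h>0$, each $Q_y$ is equivalent to the distribution of $\xi_i$ and is therefore non-degenerate. As $\pi$ is strictly increasing, the limit is positive. The ATT is zero in both designs, so the two estimates cannot both converge to it in probability. ∎
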